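# Misreporting Pays Even When the Uniform-Bidding Equilibrium Is Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who uses auto-bidding reports a budget or a target cost-per-acquisition (tCPA), and an agent bids on its behalf. Alimohammadi, Mehta and Perlroth showed that the second price auction (SPA) and the first price auction (FPA) can reward a false report. Their notion compares a bad equilibrium after the true report with a good equilibrium after the false one. Liaw and Zhu later showed that, in SPA with two uniformly bidding tCPA-advertisers, the reward disappears if one always selects the best equilibrium or always selects the worst.

We show that with three advertisers no selection rule helps. Any positive continuous function on a compact interval of reports is, to any desired accuracy, an advertiser's equilibrium value as a function of its report. Moreover, the equilibrium is unique at every report in the interval. This holds for budgets and for tCPA, for uniform-bidding equilibria of SPA and for threshold equilibria of FPA. An arbitrarily small misreport can therefore multiply an advertiser's value by an arbitrarily large factor.

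We then consider truthful auctions that are symmetric, scale-invariant and always allocate. Suppose that a bidder outbid by a factor $z$ wins with probability $o(z^{-1/2})$. We construct markets with five advertisers in which every uniform-bidding equilibrium after a misreport beats every one after the true report, by any prescribed factor. For budgets, the rate cannot be relaxed to $O(z^{-1/2})$.

## 1 Introduction

In auto-bidding, an advertiser states how much it is willing to spend, in total or per acquisition. An auto-bidder turns this constraint into a bid for each query, and the auto-bidders of all advertisers settle into an equilibrium. The advertiser thus faces a *value curve*, which gives the value it obtains as a function of the constraint it reports. Truthful reporting is safe if this curve is non-decreasing.

Alimohammadi, Mehta and Perlroth [2] call an auction *auto-bidding incentive compatible* (AIC) if no misreport is profitable. Their main theorem is that FPA and SPA are not AIC. However, the auto-bidders may have several equilibria, and AIC already fails if one equilibrium after a misreport beats one equilibrium after the true report.

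Liaw and Zhu [10] proposed comparing worst equilibria with each other (*risk-averse* AIC, or RAIC) or best equilibria with each other (*optimistic* AIC, or OAIC). Under uniform bidding, they proved that SPA has both properties for two tCPA-advertisers. Their uniform-bidding result does not cover larger markets.

This suggests that the incentive problem might come only from multiple equilibria. We show that it does not. With three advertisers, the value curve can take essentially any shape while the equilibrium stays unique.

### 1.1 Main Results

Section 2 gives a four-query example of the underlying effect. By bidding less, advertiser 1 lowers the prices paid by advertiser 2. Advertiser 2 then bids more and drains the budget of advertiser 3. Advertiser 3 gives up the queries that advertiser 1 values most.

Our main result, Theorem 4.1, controls this effect precisely. Given a positive continuous function $F$ on a compact interval of reports, we build a three-advertiser market whose value curve is uniformly close to $F$. The equilibrium is unique throughout the interval. The result covers SPA with uniform bidding and FPA with threshold bidding, the two equilibrium classes studied in [2], under budgets and under tCPA.

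The gain survives when queries are finite in number and indivisible. Hence SPA with uniform bidding is neither RAIC nor OAIC for three tCPA-advertisers (Corollary 4.3), which settles the case not covered by [10]. Among bounded tie-free markets, three advertisers are necessary (Proposition 4.4).

Section 5 turns to randomized truthful auctions. Under a tail condition on the allocation rule, Theorem 5.2 gives an unbounded gain under every selection of uniform-bidding equilibria, using five advertisers. Some condition is needed. Theorem 5.8 of [2] asserts that AIC fails without one, but that statement is incorrect (Proposition 5.4).

| Auction | Equilibria | Advertisers | Result (budgets or tCPA) |
|---|---|---|---|
| SPA | uniform bidding | 3 | any value curve, approximately; unique equilibrium |
| FPA | threshold | 3 | any value curve, approximately; unique equilibrium |
| Truthful and thin-tailed, under Assumption 5.1 | uniform bidding | 5 | unbounded gain under every selection |

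*Table 1: Summary of results.*

### 1.2 Related Work

Aggarwal, Badanidiyuru and Mehta [1] formulated the auto-bidder's problem and identified uniform bidding as the right strategy in truthful auctions. We take the continuous-query model, the definition of AIC and the correspondence between FPA and SPA from [2].

The closest later work is [10]. Besides the result above, it shows that SPA is RAIC and OAIC for any number of tCPA-advertisers when non-uniform equilibria are admitted, including ones in which winners bid infinity. A restriction on equilibria such as ours is therefore unavoidable.

Particular markets with profitable misreports were known before. Conitzer et al. [5] show that second-price pacing equilibria can be multiple, sensitive to budgets, and manipulable by quasi-linear bidders. Li and Tang [9] exhibit non-monotone values under return-on-investment constraints. We claim no priority for non-monotonicity itself. Our contributions are that every curve can be approximated under uniqueness, and that unbounded gains under every selection extend to a wide class of auctions.

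On the positive side, FPA is AIC if auto-bidders are forced to bid uniformly [2], a result that builds on [4]. Liu, Shen and Wang [11] obtain incentive compatibility for the corresponding market-clearing mechanism with both types of constraint.

Our constructions use one advertiser's losing bid to set another's price. This device underlies the gates in the hardness proofs of [3, 9] and the dynamical constructions of [14]. Theorem 4.1 is in the spirit of the Sonnenschein–Mantel–Debreu theorem (see [6]). The role of the third advertiser resembles that of the third trader in Gale's transfer paradox [7].

## 2 Warm Up: A Misreport That Pays in Every Equilibrium

Four divisible queries are sold by SPA to three advertisers with budgets. Advertiser $a$ bids $\mu_a>0$ times its value. As in [5], tied queries may be split. In an equilibrium, nobody exceeds their budget, and each advertiser either spends all of it or wins everything it values.

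| | $q_1$ | $q_2$ | $q_3$ | $q_4$ | Budget |
|---|---|---|---|---|---|
| Advertiser 1 | 10 | 1 | 1 | 0 | 15 |
| Advertiser 2 | 0 | 1 | $10^{-3}$ | 1 | 1 |
| Advertiser 3 | 10 | 0 | 0 | $10^8$ | 200 |

*Table 2: Values and budgets.*

**Proposition 2.1.** *If advertiser 1 reports its budget of $15$, its value is below $3$ in every equilibrium. If it reports $10^{-4}$, its value is at least $10$ in every equilibrium. Equilibria exist for both reports.*

*Proof.* **True report.** Suppose $\mu_1<\mu_2$. Then advertiser 2 wins $q_2$, so $\mu_1\le1$. Advertiser 1 loses a query and spends at most $12\mu_1<15$, which is impossible.

So $\mu_1\ge\mu_2$. Query $q_2$ sells for $\mu_2$, which gives $\mu_2\le16$. If advertiser 1 gets part of $q_1$, then advertiser 3 spends 200, and at most 16 of this is on $q_4$. The price of $q_1$ is then at least 184, and advertiser 1 can afford less than a tenth of it.

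**False report.** Advertiser 1 does not win all of $q_3$. Otherwise $\mu_2\le0.1$, and advertiser 2 could not spend its budget. Hence $\mu_1\le10^{-3}\mu_2$.

Advertiser 3 does not win all of $q_4$. Otherwise $\mu_2\le200$ and $\mu_1\le0.2$, and advertiser 2 would spend at most $0.4$. So $q_4$ sells for $10^8\mu_3\le201$.

Advertiser 1 spends its budget, so $\mu_1\ge10^{-4}/12>\mu_3$. It therefore wins all of $q_1$.

**Existence.** For the true report, take $\mu_1=\mu_2=16/1.001$ and $\mu_3=20$. For the false report, take $\mu=t\,(10^{-3},1,10^{-8})$, where $t\approx200.6$ makes the prices sum to the total budget. In each case, split the tied queries so that the tied advertisers spend their budgets. ∎

This example needs a large misreport and says nothing about uniqueness. Section 4 removes both limitations.

## 3 Model

The set of queries $Q$ is a finite disjoint union of bounded intervals with Lebesgue measure. After rescaling, this is the model $Q=[0,1]$ of [2]. Advertiser $a$ has an integrable value function $v_a\ge0$ with $\int v_a>0$.

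A market is *bounded* if all positive values lie between two positive constants. It is *tie-free* if, for $a\ne a'$, the ratio $v_a/v_{a'}$ is not constant on any set of positive measure on which both values are positive.

Each query is sold by an auction with winning probabilities $x_a$ and expected payments $p_a$. Advertiser $a$ obtains value $V_a=\int v_ax_a\,dq$ and spends $S_a=\int p_a\,dq$. It *wins everything* if $V_a=\int v_a\,dq$.

In a truthful auction, $x_a$ is non-decreasing in the bid $b_a$ and payments follow Myerson's formula [13]:
$$p_a(b)=b_ax_a(b)-\int_0^{b_a}x_a(t,b_{-a})\,dt .$$
In these auctions, a zero bid means that the advertiser does not take part.

### Advertisers and auto-bidders

Advertiser $a$ reports a number $\tau_a>0$. In the *budget setting* every constraint has the form $S_a\le\tau_a$. In the *tCPA setting* every constraint has the form $S_a\le\tau_aV_a$.

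The auto-bidder maximizes $V_a$ subject to the reported constraint. The advertiser's payoff is $V_a$ if its true constraint holds, and $-\infty$ otherwise. Reporting a smaller number never violates the true constraint.

### Equilibrium and incentives

A vector of multipliers $\mu$ is *admissible* if every $\mu_a>0$ and, in the tCPA setting, every $\mu_a\ge\tau_a$. The latter is the usual exclusion of dominated bids [10].

For a truthful auction, an *equilibrium* is an admissible $\mu$ such that each uniform bid $\mu_av_a$ solves the problem of auto-bidder $a$ among all bid functions. Under uniform bidding we always have $S_a\le\mu_aV_a$.

For FPA, the tie-breaking rule is part of the equilibrium, as in [2]. A *threshold equilibrium* is a pure Nash equilibrium of the auto-bidders, together with an admissible $\mu$, such that on each query:

- no advertiser $a$ bids more than $\mu_av_a$;
- advertiser $a$ wins whenever the highest competing bid is below $\mu_av_a$;
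- the winner only matches the highest competing bid.

An auction is AIC if no equilibrium after a misreport gives the advertiser a higher payoff than any equilibrium after its true report. We prove failures of a stronger kind.

**Definition 3.1.** A market is *$K$-manipulable* if, with the other reports fixed, advertiser 1 has reports $\tau'<\tau$ with the following properties. Equilibria exist at both reports. The value $V_1$ in every equilibrium at $\tau'$ exceeds $K$ times its value in every equilibrium at $\tau$.

A 2-manipulable market rules out AIC, RAIC and OAIC, and incentive compatibility under any other selection rule.

Call a truthful auction *regular* on a market if two conditions hold.

- For every $\mu$ and almost every $q$, allocations and payments are continuous in the positive bids at $(\mu_av_a(q))_a$.
- A bidder's winning probability tends to 1 as its own bid tends to infinity.

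SPA is regular on every tie-free market.

**Lemma 3.2.** *For a regular auction, an admissible $\mu$ is an equilibrium if and only if all constraints hold and each advertiser has a tight constraint or wins everything.*

*Proof.* An advertiser with slack who does not win everything can gain by bidding high on a small set of queries.

Conversely, an advertiser who wins everything cannot gain. Suppose the constraint of $a$ is tight and a deviation gives $(V',S')$ with $V'>V_a$. On each query, the bid $\mu_av_a$ maximizes $\mu_av_ax_a-p_a$. By Myerson's formula and continuity, on almost every query any bid with a higher winning probability does strictly worse. Thus
$$S'>S_a+\mu_a(V'-V_a).\tag{1}$$
This violates a tight budget. It also violates a tight tCPA constraint, because $\mu_a\ge\tau_a$. ∎

**Lemma 3.3.** *Let $m_a=\tau_a/\int v_a$ for budgets and $m_a=\tau_a$ for tCPA. For a regular auction and any $M>\max_am_a$, there is a $\mu\in\prod_a[m_a,M]$ at which every constraint holds and is tight unless $\mu_a=M$.*

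*Proof.* Values and spends are continuous in $\mu$ by dominated convergence. Add to each $\mu_a$ the signed slack of its constraint, and project onto $[m_a,M]$. This map has a fixed point by Brouwer's theorem. There, positive slack forces $\mu_a=M$. Negative slack would force $\mu_a=m_a$, where the constraint holds because $S_a\le m_aV_a$. ∎

**Remark 3.4 (Allowances).** The following device treats both settings at once. To give advertiser $a\ne1$ an *allowance* $B_a$ in the budget setting, we give it the budget $B_a$ and put $\theta=0$. In the tCPA setting, we give it a small target $\theta>0$ and a private interval of queries with constant value and total value $B_a/\theta$. It wins these queries for free. In both settings its constraint reads
$$S_a\le B_a+\theta W_a,$$
where $W_a$ is its value from non-private queries. For a regular auction, an advertiser that does not win everything therefore spends at least $B_a$ in equilibrium.

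## 4 First and Second Price Auctions

**Theorem 4.1.** *Fix the budget setting or the tCPA setting. Let $I=[\tau_-,\tau_+]\subset(0,\infty)$, let $F:I\to(0,\infty)$ be continuous, and let $\delta>0$. There is a bounded tie-free market with three advertisers, with fixed reports for advertisers 2 and 3, such that for every report $\tau\in I$ of advertiser 1:*

1. *SPA has exactly one uniform-bidding equilibrium.*
2. *In this equilibrium, $|V_1-F(\tau)|\le\delta$.*
3. *FPA has a threshold equilibrium, and all its threshold equilibria have the same allocation and payments as this SPA equilibrium.*

Taking $F(\tau)=1$, $F(\tau')=2K+1$ and $\delta=1/2$ gives the following.

**Corollary 4.2.** *In either setting, for every $K\ge1$ and all $0<\tau'<\tau$, some three-advertiser market is $K$-manipulable with these two reports, under both SPA and FPA.*

### 4.1 Proof of Theorem 4.1

Step 1 builds the market. Step 2 shows that all equilibria have the same form. Step 3 reduces the equilibrium conditions to one strictly monotone equation. Step 4 transfers the result to FPA.

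The idea is to keep $\mu_2$ very close to 1, with a small deviation that encodes $F$ as a function of advertiser 1's bid. Advertiser 3 buys a very large block of queries at a price set by $\mu_2$. The small deviation thus decides how much money it has left to compete with advertiser 1.

#### Step 1: The Market

We may assume that $F$ is Lipschitz. By changing the unit of advertiser 1's value, and then the unit of money, we may also assume that
$$3\le F\le N-1\quad\text{and}\quad\tau_-\ge3N$$
for some $N$. Extend $F$ to $(0,\infty)$ by constants, and let $\ell$ be the Lipschitz constant of $t\mapsto F(e^t)$.

Put $\gamma=4/3$ for budgets and $\gamma=2/3$ for tCPA. Define a continuous increasing function $\pi$ on $[0,N]$ by $\pi(y)=1+y$ for $y\le2$, and for $y\ge2$ by
$$\pi(y)=3e^{3(y-2)/4}\ \ \text{(budgets)},\qquad \pi(y)=3\sqrt{y/2}\ \ \text{(tCPA)}.$$
Direct integration gives, for $y\ge2$,
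$$\frac1{\pi(y)}\int_0^y\pi=\begin{cases}\gamma&\text{(budgets)},\\ \gamma y&\text{(tCPA)}.\end{cases}\tag{2}$$

We choose four parameters in the following order: $\varepsilon\in(0,1)$ small, $r_0\in(0,1)$ small, $\lambda\ge1$ large, and $\theta$ small. Recall that $\theta=0$ for budgets. We require
$$\tfrac{\varepsilon}{3}\log(1/r_0)>\tau_+(N+2),\qquad r_0<\gamma/(2\tau_+).\tag{3}$$

Define
$$A(r)=r+\frac{N-F(\gamma/r)}{\lambda}\qquad(r_0\le r\le1).$$
Set $A=0$ on $[0,r_0/2]$ and interpolate linearly on $[r_0/2,r_0]$. For large $\lambda$,
$$\tfrac12\le A'\le3\ \text{ a.e. on }[r_0/2,1],\qquad A(r)\le\tfrac32r\ \text{ on }[0,1],\qquad A(r)\ge r+\tfrac1\lambda\ \text{ on }[r_0,1].\tag{4}$$

The market has one block of queries for each pair of advertisers.

| Block | Queries | $v_1(u)$ | $v_2(u)$ | $v_3(u)$ |
|---|---|---|---|---|
| $Q_{13}$ | $u\in[0,N]$ | $1$ | $0$ | $\pi(u)$ |
| $Q_{12}$ | $u\in[r_0/2,1]$ | $\varepsilon A'(u)$ | $\varepsilon A'(u)/u$ | $0$ |
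| $Q_{23}$ | $u\in[1,2]$ | $0$ | $\lambda$ | $\lambda\pi(N)u$ |

It is bounded and tie-free. Advertisers 2 and 3 have allowances $B_2=\varepsilon$ and $B_3=\lambda$. We take $\theta$ small enough that advertiser 2's constraint implies
$$S_2<\varepsilon(1+1/\lambda)\le2\varepsilon.\tag{5}$$

Write $r=\mu_2/\mu_1$. In $Q_{12}$, advertiser 2 wins the queries $u<r$ and pays $\mu_1\varepsilon A(\min\{r,1\})$. In $Q_{13}$, advertiser 1 wins an interval $[0,y]$.

#### Step 2: Locating the Equilibria

Fix $\tau\in I$ and any equilibrium of SPA. We use Lemma 3.2 throughout.

*(a) We have $r<1$.* Otherwise advertiser 1 loses all of $Q_{12}$, so its constraint is tight. For budgets, $\tau=S_1\le\mu_1N$. For tCPA, $\tau\le\mu_1$. In both cases $\mu_1\ge3$. Advertiser 2 then pays at least $3\varepsilon A(1)>2\varepsilon$, contrary to (5).

*(b) If advertiser 2 wins a positive measure of $Q_{23}$, then $\mu_2\ge1$.* In this case $\mu_3\pi(N)<\mu_2<\mu_1$, so advertiser 3 wins nothing in $Q_{13}$. It must spend at least $\lambda$, and it pays at most $\lambda\mu_2$ in $Q_{23}$.

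*(c) We have $r>r_0$.* If advertiser 2 wins nothing in $Q_{23}$, then
$$\varepsilon\le S_2=\mu_1\varepsilon A(r)\le\tfrac32\varepsilon\mu_2.$$
Together with (b), this shows that $\mu_2\ge2/3$ in all cases. If $r\le r_0$, advertiser 1 pays at least
$$\mu_2\varepsilon\int_{r_0}^1\frac{A'(u)}u\,du\ge\frac\varepsilon3\log(1/r_0).$$
Since $V_1\le N+2$, this violates its constraint by (3).

*(d) Advertiser 3 wins all of $Q_{23}$.* Otherwise (b), (c) and (4) give $S_2\ge\varepsilon\mu_2A(r)/r\ge\varepsilon(1+1/\lambda)$, contrary to (5).

#### Step 3: Uniqueness and the Value Curve

By Step 2, advertisers 1 and 2 have tight constraints. Advertiser 2's constraint gives
$$\mu_1=m(r):=\frac{1+\theta W_2(r)/\varepsilon}{A(r)},\qquad W_2(r)=\varepsilon\int_{r_0/2}^r\frac{A'(u)}u\,du.\tag{6}$$

Advertiser 3 spends $\mu_1(N-y)+\lambda\mu_2$, and its non-private value is $W_3(y)=\frac32\lambda\pi(N)+\int_y^N\pi$. Its constraint is therefore
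$$y\ \ge\ N+\lambda r-\frac{\lambda+\theta W_3(y)}{m(r)}\ =\ F(\gamma/r)+\theta\Psi(r,y),\tag{7}$$
where
$$\Psi(r,y)=A(r)\,\frac{\lambda W_2(r)/\varepsilon-W_3(y)}{1+\theta W_2(r)/\varepsilon}.$$

With $\varepsilon,r_0,\lambda$ fixed, $\Psi$ is bounded and Lipschitz on $[r_0,1]\times[0,N]$, uniformly in $\theta\in[0,1]$. So for small $\theta$, the right side of (7) lies in $(2,N)$ and is a contraction in $y$. In particular $y>2$. Hence advertiser 3 does not win everything, and (7) is an equality.

For each $r\in[r_0,1]$, this equation has a unique solution $y(r)\in(2,N)$. For small $\theta$, the solution is $(\ell+1)$-Lipschitz in $\log r$ and satisfies
$$|y(r)-F(\gamma/r)|\le\varepsilon.\tag{8}$$
The cutoff $y(r)$ is interior, so $\mu_3\pi(y(r))=\mu_1$. Thus $r$ determines the whole equilibrium:
$$\mu=m(r)\,\bigl(1,\ r,\ 1/\pi(y(r))\bigr).\tag{9}$$

It remains to impose advertiser 1's constraint. Put
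$$\bar A(r)=A(1)-A(r),\qquad s(r)=r\int_r^1\frac{A'(u)}u\,du .$$
By (4), both functions lie in $[0,3]$ and are 3-Lipschitz in $\log r$. Advertiser 1 has value $V_1=y+\varepsilon\bar A$, and it pays $\mu_1\varepsilon s$ in $Q_{12}$. By (2), its constraint is tight exactly when
$$\tau=R(r):=m(r)\bigl(\gamma+\varepsilon E(r)\bigr),\qquad E=\begin{cases}s&\text{(budgets)},\\[2pt] \dfrac{s-\gamma\bar A}{y+\varepsilon\bar A}&\text{(tCPA)}.\end{cases}$$

Since $y>2$, the function $E$ is bounded and Lipschitz in $\log r$, with constants that depend only on $\ell$. Moreover,
$$r\,m(r)=\frac{1+\theta W_2(r)/\varepsilon}{1+(N-F(\gamma/r))/(\lambda r)} .$$
For large $\lambda$ and small $\theta$, the function $\log(r\,m(r))$ is thus bounded by $\varepsilon$ in absolute value and $\varepsilon$-Lipschitz in $\log r$ on $[r_0,1]$. Hence, for small $\varepsilon$,
$$\log R(r)=\log(\gamma/r)+\Delta(\log r),\tag{10}$$
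where $|\Delta|$ and the Lipschitz constant of $\Delta$ are at most $C\varepsilon$. The constant $C$ depends only on $\ell$, so we may choose $\varepsilon$ at the outset with $C\varepsilon\le1/2$.

Then $R$ is continuous and strictly decreasing. Also $R(1)\le\gamma\sqrt e<\tau_-$, and $R(r_0)>\tau_+$ by (3). So $R(r)=\tau$ has exactly one solution in $(r_0,1)$, and there is at most one equilibrium.

Conversely, define $\mu$ from this solution by (9). Then $\mu_3\pi(N)>\mu_1>\mu_2$, so the allocation is the one used above and all three constraints are tight. All values $V_a$ are positive, so $S_a\le\mu_aV_a$ shows that $\mu$ is admissible. By Lemma 3.2 it is an equilibrium.

Finally, (8) and (10) give
$$|V_1-F(\tau)|\le\varepsilon\bar A+|y-F(\gamma/r)|+|F(\gamma/r)-F(\tau)|\le(4+\ell C)\varepsilon .$$
This is at most $\delta$ for small $\varepsilon$, which proves parts 1 and 2.

#### Step 4: From SPA to FPA

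We verify the correspondence of [2, Theorem 5.5] for our market. Consider a threshold equilibrium, and let $p(q)$ be the winning bid. Every loser has $\mu_av_a\le p$. Some loser bids $p$, and so has $\mu_av_a=p$. The winner has $\mu_av_a\ge p$.

Thus the outcome is that of SPA at $\mu$. An advertiser with slack must win everything, since it could otherwise outbid its rivals on a small set. By Lemma 3.2, $\mu$ is the SPA equilibrium.

Conversely, take the SPA equilibrium $\mu$ and its prices $p$. Let each advertiser bid $\min\{\mu_av_a,p\}$, with ties going to the SPA winner. The three threshold conditions hold. Keeping a query costs at least $p$, and gaining a new one costs more than $\mu_av_a$. So every deviation that increases value satisfies (1) and is infeasible. ∎

### 4.2 Indivisible Queries

The model of [10] has finitely many indivisible queries and a fixed tie-breaking rule. A uniform-bidding equilibrium there is an admissible $\mu$ that satisfies all constraints and from which no feasible change of one multiplier increases that advertiser's value. Constraints need not be tight.

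**Corollary 4.3.** *In this model, for every $K\ge1$, SPA has a $K$-manipulable market with three tCPA-advertisers. In particular, SPA with uniform bidding is neither RAIC nor OAIC for three advertisers.*

The proof, in Appendix A, discretizes the market above.

### 4.3 Two Advertisers Are Not Enough

The next statement is the analogue in our model of the OAIC theorem of [10], and it also covers budgets. Its proof is in Appendix B.

**Proposition 4.4.** *Consider SPA in a bounded tie-free market with two advertisers, in either setting, and let $\tau'<\tau$. If advertiser 1 obtains value $V'>0$ in some equilibrium at $\tau'$, then it obtains at least $V'$ in some equilibrium at $\tau$.*

In such markets, uniqueness of the equilibrium therefore forces a non-decreasing value curve.

## 5 Truthful Auctions

We now consider the class of possibly randomized auctions studied in [2].

**Assumption 5.1.** The auction is truthful and always allocates the query to a participant. Its allocation rule is symmetric, and it is unchanged when all bids are multiplied by a positive constant.

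Let $g(z)$ be the probability that a bid $z$ wins against a single competing bid of 1. Then $g(z)+g(1/z)=1$. We call the auction *thin-tailed* if
$$\liminf_{z\to\infty}\sqrt z\,\bigl(1-g(z)\bigr)=0 .$$
Examples include SPA, the randomized auctions of Mehta [12], and allocation proportional to $b_a^\alpha$ for $\alpha>1/2$.

**Theorem 5.2.** *Consider a thin-tailed auction satisfying Assumption 5.1. In both the budget setting and the tCPA setting, for every $K\ge1$, there is a market with five advertisers that is $K$-manipulable with respect to uniform-bidding equilibria.*

### 5.1 Proof of Theorem 5.2

Advertisers 1, 2 and 3 play the same roles as before. Advertisers 4 and 5 fix the price level.

#### Step 1: Blocks and Gates

Put $P(z)=zg(z)-\int_0^zg$. A bid $b$ against a bid $b'$ pays $b'P(b/b')\le b\,g(b/b')$. The function $P$ is non-decreasing. The tail condition gives $g(\infty)=1$ and $g(0+)=0$.

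A *block of type $(v,v')$* between two advertisers is an interval $u\in[-1,1]$ on which their values are $ve^u/\omega$ and $v'e^{-u}/\omega$, where $\omega=e-e^{-1}$. All other values there are zero. The auction is regular on markets made of such blocks and private queries.

If the two multipliers are $\mu$ and $\mu'$, we call $b=\mu v$ and $b'=\mu'v'$ the *bids on the block*. The first advertiser receives value $v\,\bar g(b/b')$ and pays $b'\bar P(b/b')$, where
$$\bar g(z)=\frac1\omega\int_{-1}^1e^ug(ze^{2u})\,du,\qquad \bar P(z)=\frac1\omega\int_{-1}^1e^{-u}P(ze^{2u})\,du=z\bar g(z)-\int_0^z\bar g .$$
The same formulas hold with the two advertisers exchanged.

The function $\bar g$ is non-decreasing, with $\bar g(0+)=0$ and $0<\bar g(1)<1$. It satisfies the tail condition because $1-\bar g(e^2z)\le1-g(z)$. For the rest of this proof we use only blocks, and we drop the bars.

Put $p_0=P(1)$, so that $0<p_0\le g(1)<1$. On any block, the higher bidder pays at least $p_0$ times the lower bid, and the lower bidder does not win everything. If the bids are equal, both statements apply to both bidders.

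Let $H(z)=\int_0^z(1-g)=P(z)+z(1-g(z))$. This function is concave and non-decreasing, with $H(0)=0$. Hence $b'H(b/b')$ is an upper bound on the payment and is non-decreasing in both bids.

**Lemma 5.3.** *For all $\Lambda,L_0\ge1$ there are $L\ge L_0$ and $\sigma\ge1$ with $H(\Lambda\sigma^2L)\le\sigma P(L)/12$.*

*Proof.* Take $z_j\to\infty$ with $z_j(1-g(z_j))=o(\sqrt{z_j})$. After passing to a subsequence, $P(z_j)/\sqrt{z_j}$ either tends to zero or is bounded away from zero.

In the first case, $H(z_j)=o(\sqrt{z_j})$. Take $L=L_0$ and $\sigma=\sqrt{z_j/(\Lambda L_0)}$ with $j$ large.

In the second case, take $\sigma=24$ and $L=z_j$ with $j$ large. Then
$$H(\Lambda\sigma^2L)\le P(L)+\Lambda\sigma^2L\,(1-g(L))\le2P(L).\qquad∎$$

Fix such $\Lambda,L,\sigma$. A *gate from $i$ to $j$ at level $h$* is a block of type
$$(v_i,v_j)=\Bigl(\frac{3B_j}{hP(L)},\ \frac{3B_jL}{P(L)}\Bigr),$$
where $B_j$ is the allowance of $j$. The ratio of $j$'s bid to $i$'s bid is $Lh\mu_j/\mu_i$. A gate has two properties.

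- **(G1)** If $\mu_i\ge h$ and $S_j\le2B_j$, then $\mu_j<\mu_i/h$. Otherwise the bid ratio is at least $L$, and $j$ pays at least $3B_j$.
- **(G2)** If $\mu_i\le h/\sigma$ and $\mu_j\le\Lambda\sigma$, then $j$ pays at most $\frac{3B_j}{\sigma P(L)}H(\Lambda\sigma^2L)\le B_j/4$ on the gate.

#### Step 2: The Market

Choose $z_0\in(0,1)$ with $g(z_0)<p_0/4$, and set
$$c=\frac2{p_0z_0},\qquad c_1=\frac{24c}{p_0},\qquad \xi=\frac1{2c_1},\qquad \eta=\frac{p_0}{5K},\qquad k=\frac{6c}{p_0\eta}.$$
Choose $\Lambda\ge2k$, and then $L_0\ge1$, such that
$$g\Bigl(\frac{2k^2}{\xi\Lambda}\Bigr)\le\eta,\qquad g(1/L_0)\le\frac{\eta kp_0^2}{96\,\xi\Lambda}.$$
Take $L$ and $\sigma$ from Lemma 5.3, and put
$$\tau=2k\sigma,\qquad B_2=\eta k\sigma p_0/3,\qquad B_3=4\xi\Lambda\sigma .$$
The choice of $L_0$ gives
$$2B_3\,g(1/L)/p_0\le B_2/4.\tag{11}$$

Advertiser 1's true report is $\tau$, and its misreport is $1<\tau$. The market consists of the following blocks.

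| Block | Advertisers | Type |
|---|---|---|
| Prize | 1, 3 | $(1,\ \xi)$ |
| First gate | from 1 to 2 | level $k\sigma$ |
| Second gate | from 2 to 3 | level $\tau$ |
| A cap for each $t\in\{1,\tau\}$ | 1, 4 | $(\eta,\ 6t/p_0)$ |
| Cap | 2, 4 | $(B_2/(4\tau),\ 6B_2/p_0)$ |
| Cap | 3, 4 | $(\xi,\ 6B_3/p_0)$ |
| Anchor | 4, 5 | $(D,\ D)$ |

The allowances are $B_2$, $B_3$ and $B_4=B_5=D$. We take $D$ so large that advertiser 4's total value on the caps is at most $p_0D/4$. We take $\theta$ so small that the constraint of each $a\ne1$ implies $S_a\le2B_a$.

Advertiser 1's total value on the first gate is $\eta p_0/P(L)\le\eta$. Its total value is thus at most $3\eta$ outside the prize, and at most 2 overall.

#### Step 3: Bounds and Existence

Consider an equilibrium in which advertiser 1 reports $t\in\{1,\tau\}$. Let $\mu_-\le\mu_+$ be the multipliers of advertisers 4 and 5 in increasing order.

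The higher bidder pays at least $p_0D\mu_-$ on the anchor, so $\mu_-\le2/p_0$. The lower bidder has a tight constraint, so
$$1\le\mu_-\bigl(g(\mu_-/\mu_+)+p_0/4\bigr).$$
It follows that $\mu_-\ge1/2$ and $g(\mu_-/\mu_+)\ge p_0/4$. Therefore $\mu_4,\mu_5\in[1/2,c]$.

If advertiser 1 bid at least as much as advertiser 4 on the cap for $t$, it would pay at least $3t$. Its constraint permits at most $2t$. Likewise, advertiser $a\in\{2,3\}$ would pay at least $3B_a$ if it matched advertiser 4 on its own cap. So all three are the lower bidders on these caps, and their constraints are tight. We obtain
$$t/2\le\mu_1<kt,\qquad \mu_2<c_1\tau,\qquad \mu_3<c_1\Lambda\sigma.\tag{12}$$
The lower bound on $\mu_1$ follows from $t=S_1\le2\mu_1$ for budgets, and from admissibility for tCPA.

The upper bounds on the five multipliers used only two facts: all constraints hold, and the lower bidder on the anchor has a tight constraint. Both facts hold for the profile of Lemma 3.3 when $M>2/p_0$. For large $M$, that profile therefore has no coordinate equal to $M$. All its constraints are tight, so it is an equilibrium. Hence equilibria exist at both reports.

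#### Step 4: Comparing the Reports

*True report.* By (12), $k\sigma\le\mu_1<2k^2\sigma$. Property (G1) of the first gate gives $\mu_2<2k=\tau/\sigma$.

Suppose $\mu_3\le\Lambda\sigma$. By (G2), advertiser 3 pays at most $B_3/4$ on the second gate. It pays at most $\xi\Lambda\sigma=B_3/4$ on each of the prize and its cap. This contradicts $S_3\ge B_3$.

Hence $\mu_3>\Lambda\sigma$, and in every equilibrium
$$V_1\le g\Bigl(\frac{2k^2}{\xi\Lambda}\Bigr)+3\eta\le4\eta .$$

*False report.* Now $1/2\le\mu_1<k$. Suppose $\mu_3\ge\mu_2/\tau$, so that the bid ratio on the second gate is at least $L$. By (G1), $\mu_2<\tau\le\Lambda\sigma$. Advertiser 2 then pays at most $B_2/4$ on its cap. By (G2), it pays at most $B_2/4$ on the first gate.

On the second gate, advertiser 3 pays at least $p_0$ times advertiser 2's bid. That bid is therefore at most $2B_3/p_0$. By (11), advertiser 2 pays at most $B_2/4$ there as well. This contradicts $S_2\ge B_2$.

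Hence $\mu_3<\mu_2/\tau<c_1$, and so $\xi\mu_3<1/2\le\mu_1$. Advertiser 1 is the higher bidder on the prize. In every equilibrium,
$$V_1\ge g(1)\ge p_0>K\cdot4\eta.\qquad∎$$

### 5.2 A Tail Condition Is Needed

Consider the truthful auction with $x_a=b_a^\alpha/\sum_jb_j^\alpha$, where $\alpha>0$. It satisfies Assumption 5.1 and has $1-g(z)\sim z^{-\alpha}$. It is regular on every market.

**Proposition 5.4.** *Suppose that every advertiser competes with another on a set of positive measure. In the budget setting with $\alpha\le1/2$, and in the tCPA setting with $\alpha\le1/4$, this auction has a uniform-bidding equilibrium at all reports and is AIC.*

The proof, in Appendix C, is a diagonal-dominance argument of a kind that is standard in equilibrium theory (see [8]).

For budgets, this family is therefore AIC when $\alpha\le1/2$ and has $K$-manipulable markets for all $K$ when $\alpha>1/2$. In particular, the hypothesis of Theorem 5.2 cannot be weakened to $1-g(z)=O(z^{-1/2})$. We make no claim here about the exact rate for tCPA.

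Proposition 5.4 contradicts Theorem 5.8 of [2] as stated. The proof given there integrates an inequality between two logarithmic derivatives and drops the constant of integration. That step is not used in the results of [2] on FPA and SPA.

## Appendix A: Proof of Corollary 4.3

Take the tCPA market of Corollary 4.2, in the units of Section 4.1. Cut its three blocks into intervals of length at most $h$, with the cutoffs of both equilibria among the endpoints. Merge each interval, and each private interval, into one query whose values are the corresponding integrals.

The two equilibria keep their outcomes. They remain equilibria because every discrete deviation was available in the continuous market.

Fix one of the two reports, and take any discrete equilibria $\mu^h$ with $h\to0$. It suffices to show that their values converge to those of the unique continuous equilibrium.

Total spend is bounded, and every pair of advertisers shares a block. So the two smallest multipliers are at most some $M_0$ independent of $h$. Choose $M>M_0$, larger than all targets, such that a multiplier $M$ beats a multiplier $M_0$ on every shared query.

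We claim that, for small $h$, each advertiser wins everything or has slack $O(h)$.

First suppose that $a$ loses a query to an opponent whose multiplier is at most $M$. Value ratios within a block are distinct. By raising its multiplier just past the next threshold, $a$ therefore gains at least one and at most two queries, at cost $O(h)$. This deviation must be infeasible, so its slack is $O(h)$.

The remaining possibility is that $a$ loses only to an opponent whose multiplier exceeds $M$. Then the third advertiser wins no shared query and pays nothing. It loses queries to $a$, so its slack is $O(h)$ by the previous paragraph. It cannot be advertiser 2 or 3, whose slack would be the full allowance. So it is advertiser 1, and advertiser 2 wins all of $Q_{12}$. Since $\mu_1\ge3$, this contradicts (5). The claim follows.

Lowering a multiplier that exceeds $M$ to $M$ does not change the outcome. After this change the multipliers lie in a compact set. On that set, discrete and continuous values and spends differ by $O(h)$, because the allocations differ on at most one interval per block.

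Every limit point thus satisfies the conditions of Lemma 3.2, and so it is the unique continuous equilibrium. ∎

## Appendix B: Proof of Proposition 4.4

Let $\mu'$ be the equilibrium at $\tau'$. If advertiser 1 wins everything, raise its multiplier until it is admissible for $\tau$. The outcome does not change, so this is an equilibrium at $\tau$.

Otherwise advertiser 1's constraint is tight, and $V'>0$ implies that it pays a positive amount. Both advertisers then win shared queries, and advertiser 2's constraint is tight too.

Write $\rho=\mu_1/\mu_2$ and $\rho'=\mu_1'/\mu_2'$. Let $\rho^*<\infty$ be the essential supremum of $v_2/v_1$ on shared queries. Values depend only on $\rho$, and spends have the form $S_a=\mu_2s_a(\rho)$. These functions are continuous, and $V_1$ and $s_1$ are non-decreasing.

For $\rho\in[\rho',\rho^*)$ we have $s_2(\rho)>0$. So a continuous choice of $\mu_2(\rho)$ keeps advertiser 2's constraint tight. It satisfies $\mu_2(\rho)\ge m_2$, with $m_2$ as in Lemma 3.3.

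At $\rho'$, advertiser 1's constraint for $\tau$ is slack. If it becomes tight somewhere along this path, Lemma 3.2 gives the required equilibrium.

If it stays slack, then $\mu_2(\rho)$ is bounded, because $s_1(\rho)\ge s_1(\rho')>0$. Take a limit point as $\rho\to\rho^*$. There advertiser 2's constraint is tight, and advertiser 1 wins everything within its constraint. Raising $\mu_1$ if necessary gives an equilibrium. ∎

## Appendix C: Proof of Proposition 5.4

Let $g(z)=z^\alpha/(1+z^\alpha)$ and $Z=(\sum_{j\ne a}b_j^\alpha)^{1/\alpha}$. When $Z>0$,
$$x_a=g(b_a/Z),\qquad p_a=\alpha\int_0^{b_a}g(t/Z)\bigl(1-g(t/Z)\bigr)\,dt .$$

*Existence.* Restricting the integral to $[b_a/2,b_a]$ shows that the highest bidder pays at least a constant times $b_a^{1-\alpha}Z^\alpha$. The constant depends only on $\alpha$ and the number of bidders. By Fatou's lemma, total spend tends to infinity if some multiplier does while all multipliers stay bounded away from zero. Lemma 3.3 with large $M$ therefore gives an equilibrium. Nobody wins everything, so all constraints are tight in every equilibrium.

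*A comparison.* Suppose that $\mu_a$ is multiplied by $\kappa>1$ and every other multiplier by a factor in $[1/\kappa,\kappa]$. After dividing all new bids by $\kappa$, the bid $b_a$ is unchanged and $Z$ is replaced by a number in $[Z/\kappa^2,Z]$.

This multiplies $g(t/Z)$ by a factor in $[1,\kappa^{2\alpha}]$, and $1-g(t/Z)$ by a factor greater than $\kappa^{-2\alpha}$. Hence the new spend and value satisfy
$$S_a'>\kappa^{1-2\alpha}S_a,\qquad V_a'\le\kappa^{2\alpha}V_a .$$
So $S_a$ strictly increases if $\alpha\le1/2$, and $S_a/V_a$ strictly increases if $\alpha\le1/4$.

*Incentives.* Let $\mu$ be an equilibrium at advertiser 1's true report. Let $\mu'\ne\mu$ be an equilibrium after a misreport, at which its true constraint holds. Put
$$\kappa=\max_a\max\{\mu_a'/\mu_a,\ \mu_a/\mu_a'\}>1 .$$

If $\mu_a'=\kappa\mu_a$ for some $a$, the comparison shows that the original constraint of $a$ fails at $\mu'$. This is impossible.

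So $\mu_a=\kappa\mu_a'$ for some $a$. The comparison, applied from $\mu'$ to $\mu$, shows that the original constraint of $a$ is slack at $\mu'$. This forces $a=1$. Advertiser 1's multiplier has thus fallen by at least as large a factor as every other multiplier, and its value has not increased. ∎
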